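# Acyclic Pattern Counting under Local Differential Privacy When Each Node Speaks Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Wang and Dong count any tree with $k$ edges under edge local differential privacy (LDP) with error $\tilde O(\sqrt N d^k)$, on $N$-node graphs of maximum degree at most $d$. Their random marking technique makes the protocol *sequential*: each node sends at most one message that depends on its data. Chen and Peng have since shown that the optimal error is $\tilde\Theta(\sqrt N d^{k-1})$ when nodes may speak repeatedly. We determine how far the error can be lowered when they may not.

For a fixed tree, a fixed pure privacy budget $\varepsilon\le1$, and a public degree bound $\log^3N\le d\le N^{1/5}$, the optimal sequential error is $\Theta(\sqrt N d^{k-1})$ if the tree has diameter at most three, and $\tilde\Theta(\sqrt N d^{k-1/2})$ otherwise. The lower bound allows unlimited rounds, unlimited message length and an adaptive order of speakers. The matching mechanism combines non-uniform random marks with signed weights and uses $O(\log\log d)$ rounds. When $d=N^a$ for a constant $0<a\le1/7$, that many rounds are also necessary.

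## 1 Introduction

Counts of paths and other small trees are basic descriptors of a network. When the links are sensitive and no curator is trusted, these counts can be estimated under edge-LDP, where each node randomizes whatever it reports about its neighbor list.

Hu, Wang and Dong [12] gave a mechanism for every $k$-edge tree, with error $\tilde O(\sqrt N d^k)$. Each node receives a random mark, which fixes both its position in the pattern and the one round in which it reports. A node therefore consults its data once, spends its whole budget on one message, and may then leave. Such protocols are called *sequentially interactive* [6, 14], or sequential for short.

The error in [12] is dominated by the sampling that the marks induce. Chen and Peng [5] removed this extra factor of $d$ and proved their bound optimal up to logarithms, but they query the same nodes in several rounds. This leaves the following question:

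*How much of the sampling error of random marking is unavoidable when each node speaks once?*

| Pattern | Our result | SOTA upper bound [12] | SOTA lower bound [5] |
|---|---|---|---|
| Tree of diameter $\ge4$ | $\tilde\Theta(\sqrt N d^{k-1/2})$ | $\tilde O(\sqrt N d^{k})$ | $\Omega(\sqrt N d^{k-1})$ |
| Tree of diameter $3$ | $\Theta(\sqrt N d^{k-1})$ | $\tilde O(\sqrt N d^{k})$ | $\Omega(\sqrt N d^{k-1})$ |

*Table 1. Error of sequential protocols, for fixed $k$, fixed $\varepsilon\le1$, and public $\log^3N\le d\le N^{1/5}$. SOTA is the state of the art. Stars already admit error $O(\sqrt N d^{k-1})$ in one round [13].*

An answer must overcome two challenges.

**Challenge 1. Balancing the nodes.** An early speaker has heard from few of its neighbors, so it can fill few positions of the pattern. Yet the variance is small only if a node's expected weight barely depends on when it speaks.

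**Challenge 2. Ruling out help from later speakers.** Every edge is known to both endpoints. The neighbors of an early speaker can report on its edges after it has left, and the analyzer can choose speakers in response to what it hears.

For **Challenge 1**, we run many copies of the mechanism of [12] on one non-uniform marking and combine them with positive and negative weights. For **Challenge 2**, we hide a quadratic statistic in the neighborhoods of the first $N/d$ speakers, and show that later messages reveal little about it. For a fixed tree and fixed $\varepsilon\le1$, our contributions are as follows.

1. For every tree and public $d\ge\log^3N$, we give a sequential mechanism with error $O(\sqrt N d^{k-1/2}\log N)$. It uses $O(\log\log d)$ rounds and $O(\log\log d)$ numbers per node. For diameter at most three, a separate $N$-round mechanism has error $O(\sqrt N d^{k-1})$.

2. For diameter at least four and $\log^3N\le d\le N^{1/5}$, every sequential protocol has error $\Omega(\sqrt N d^{k-1/2})$. A polynomial gap to full interaction persists for $d=N^a$ with any constant $0<a<1/2$. The same bounds hold for walks with $k\ge4$ edges, so the repeated reports in the $\tilde O(\sqrt N d^{k-1})$ walk mechanism of [12] cannot be avoided.

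3. For diameter at least four and $\log^7N\le d\le N^{1/7}$, sequential protocols with $R$ rounds have error $\Omega(R^{-2}\sqrt N d^{\,k-1/2+5^{-R}/2})$.

## 2 Related Work

Imola et al. [13] studied stars and triangles under edge-LDP, and Eden et al. [7] proved lower bounds for triangles with and without interaction. The closest works are [12] and [5]. For a fixed $k$-edge tree and fixed $\varepsilon\in(0,1]$, Chen and Peng [5, Theorems 1.2 and 1.3] achieve error $\tilde O(\sqrt N d^{k-1})$. They also prove that every interactive protocol has error $\Omega(\sqrt N d^{k-1})$ when $\max\{1,6(k-1)\}\le d<N$. We use this lower bound only to conclude that our mechanism for diameter at most three is optimal.

For users holding separate records, Joseph et al. [14, 15] separated sequential from full interaction through pointer-following problems designed for that purpose. Those arguments protect a user's entire record, whereas edge-LDP protects single bits that two users share. To our knowledge, no separation valid for unlimited rounds was known for subgraph counting.

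Several of our ingredients are classical. Random marking descends from color-coding [1], and our signed corrections are control variates, analyzed with the Hoeffding decomposition [11]. The hard input is an inhomogeneous random graph [2]. Quadratic functionals are known to be sensitive to interaction under record-level LDP [4]. The last step of our lower bound is a discrete analogue of the van Trees argument [9]. Using several scales to defeat adaptive round sizes follows the approach taken for batched bandits [8].

## 3 Preliminaries

### 3.1 Notations

The input is a simple graph $G$ with $N$ *nodes* and $M$ edges. Node $v$ has neighbor set $\mathcal N(v)$ and degree $d(v)$, and $a_{uv}$ indicates the edge $uv$. The pattern is a tree $\mathcal T$ with $k\ge1$ edges and $k+1$ *vertices*. Let $Q(G)$ count the embeddings, that is, the injective homomorphisms, of $\mathcal T$ into $G$. Dividing by the number of automorphisms gives the number of copies.

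A protocol *has error* $\alpha$ if its output $\hat Q$ satisfies $\Pr[|\hat Q-Q(G)|\le\alpha]\ge2/3$ whenever $G$ has maximum degree at most $d$. As in [5], and unlike in [12], the bound $d<N$ is public. Privacy must hold on all graphs.

Throughout, $\mathcal T$ and $\varepsilon\in(0,1]$ are fixed and $N$ is sufficiently large. The positive constants $c,C$ depend only on $\mathcal T$ and $\varepsilon$, and may change between lines. Logarithms are natural, and tildes hide powers of $\log N$.

### 3.2 Sequential Local Differential Privacy

In each round, the analyzer announces a set of nodes and a randomizer for each, based on the transcript so far. These nodes apply their randomizers to their neighbor lists, with fresh private coins, and publish the results. The transcript includes the analyzer's coins and determines $\hat Q$.

The protocol satisfies *$\varepsilon$-edge-LDP* if changing one edge changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$. It is *sequential* if no node is selected twice. The path and tree mechanisms of [12] are sequential, because the analyzer can draw the marks. For continuous messages, read probabilities below as densities.

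**Lemma 3.1.** *Consider a randomizer used by a sequential $\varepsilon$-edge-LDP protocol, and fix all of its input except one bit $a$. Flipping $a$ changes each output probability by a factor of at most $e^{2\varepsilon}$. Moreover, the output can be sampled from a bit $z$ with $\Pr[z=a]=e^{2\varepsilon}/(1+e^{2\varepsilon})$, with no other access to $a$.*

The second statement is the randomized response simulation of Kairouz et al. [16].

### 3.3 Useful Inequalities

Besides the Chernoff, Chebyshev and Pinsker inequalities, we use two published results.

**Lemma 3.2 (Hypercontractivity [17, Chapter 9]).** *For independent uniform signs $\sigma_u$, real coefficients $b_S$, and $q\ge2$,*
$$\Big\|\sum_S b_S\prod_{u\in S}\sigma_u\Big\|_q^2\le\sum_S(q-1)^{|S|}b_S^2 .$$

Conditioning on the zeros extends this to independent symmetric variables in $\{-1,0,1\}$.

**Lemma 3.3 (Entropy inequalities [3, Chapter 4]).** *For distributions $P,P'$ on a finite set and any function $f$,*
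$$\mathbb E_Pf\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f.$$
*If $P'=\nu^{U}$ is a product distribution, then*
$$\mathrm{KL}(P\|P')\le\sum_{u\in U}\mathbb E_P\,\mathrm{KL}\big(P(x_u\in\cdot\mid x_{U\setminus u})\,\|\,\nu\big).$$

Proofs of all other lemmas and theorems appear in Appendix A.

## 4 Sequential LDP Acyclic Pattern Counting

### 4.1 Overview of Random Marking

Give each node $v$ an independent integer mark $r_v$ with distribution $\pi$, and let it speak in round $r_v$. A *schedule* $\lambda$ assigns distinct marks to the vertices of $\mathcal T$, increasing toward the vertex with the largest mark. That vertex is the root of the schedule. Write
$$\pi(\lambda)=\prod_u\pi(\lambda(u)),\qquad t(\lambda)=\min_u\pi(\lambda(u)).$$
Let $Y_\lambda$ count the embeddings $\phi$ with $r_{\phi(u)}=\lambda(u)$ for all $u$. Then $Y_\lambda/\pi(\lambda)$ is unbiased for $Q(G)$, and it can be computed from the leaves upward.

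The mechanism of [12] uses one schedule and uniform marks. A node's mark then changes its expected contribution by a constant factor, which causes sampling error up to order $\sqrt N d^k$.

### 4.2 Signed Marking: The Non-Private Estimator

Assume $d\ge\log^3N$. Set $b_1=b_2=\log^2N$ and $b_j=b_{j-2}^{3/2}$. Let $J$ be the first index with $b_J>d/(16(k+1))$, so that $3\le J=O(\log\log d)$.

We use $J+2$ consecutive *blocks* of $k+1$ marks. Every mark in block $j$ has probability $t_j$. Blocks $j<J$ are *light*, with $t_j=b_j/d$. Since $b_j\ge2b_{j-2}$, their total probability is at most $1/4$. The three remaining *heavy* blocks share the rest equally. The sequence $t_j$ is nondecreasing, heavy marks have constant probability, and
$$t_j^2\le Cd\,t_{j-2}^3\qquad(3\le j\le J).\tag{1}$$

Fix a schedule $\lambda^*$ inside block $J+1$, and write $\delta$ for a point mass. We add two kinds of corrections to $\delta_{\lambda^*}$.

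*Balancing single vertices.* Take a vertex $u$ and a mark $y$ in a block $j\ge3$. Let $\alpha=\alpha_{u,y}$ give the other vertices distinct marks from block $\min(j-1,J)$, increasing toward $u$. With the first factor acting on $u$, define
$$\Delta_{u,y}=\pi(y)\,(\delta_y-\delta_{\lambda^*(u)})\otimes\delta_\alpha .$$

*Balancing pairs.* If also $j\le J$, take any vertex $w\ne u$. Let $\beta$ give the interior vertices of the $u$–$w$ path increasing marks from block $J+2$. Let it give the vertices off the path distinct marks from block $j-2$, increasing toward the path. With the second factor acting on $w$, define
$$\Delta_{u,y,w}=\pi(y)\,(\delta_y-\delta_{\lambda^*(u)})\otimes(\delta_{\lambda^*(w)}-\delta_{\alpha(w)})\otimes\delta_\beta .$$

Expanding the products gives a signed measure with $K=O(\log\log d)$ terms, and an estimator:
$$\mu=\delta_{\lambda^*}+\sum\Delta_{u,y}+\sum\Delta_{u,y,w}=\sum_{i=1}^Kq_i\delta_{\lambda_i},
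\qquad
\widehat{\mathcal M}(G)=\sum_{i=1}^K\frac{q_i\,Y_{\lambda_i}}{\pi(\lambda_i)} .$$

**Lemma 4.1.** *Each $\lambda_i$ is a schedule, and $q_i^2\le Cd\,t(\lambda_i)^3$. If $G$ has maximum degree at most $d$, then $\widehat{\mathcal M}(G)$ has mean $Q(G)$ and variance $O(Nd^{2k-1}\log^2N)$.*

### 4.3 Integrating DP

For each of the $K$ schedules $\lambda$, we run a clipped version of the aggregation in [12]. Let $\mathcal C(u)$ be the children of $u$. Put $n_u=d\,\pi(\lambda(u))$, and let $B_u$ be the product of $3n_w$ over the proper descendants $w$ of $u$. A node $v$ with mark $\lambda(u)$ publishes
$$X_v=\prod_{w\in\mathcal C(u)}\Big(Z_{v,w}+\sum_{v'\in\mathcal N(v):\,r_{v'}=\lambda(w)}[X_{v'}]_{B_w}\Big),\qquad Z_{v,w}\sim\mathrm{Lap}(KB_w/\varepsilon).\tag{2}$$
Here $[\cdot]_B$ clips to $[-B,B]$, empty products equal $1$, and all noises are independent.

Let $\tilde Y_\lambda$ be the sum of $X_v$ over the nodes that carry the root's mark. The mechanism outputs $\mathcal M(G)=\sum_iq_i\tilde Y_{\lambda_i}/\pi(\lambda_i)$. All schedules share one marking, so node $v$ sends all its values together in round $r_v$.

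**Theorem 4.2.** *For every tree $\mathcal T$ and public $d\ge\log^3N$, the mechanism $\mathcal M$ is sequential, satisfies $\varepsilon$-edge-LDP, uses $O(\log\log d)$ rounds, and has error $O(\sqrt N d^{k-1/2}\log N)$.*

*Communication and computation analysis.* If values travel only to neighbors and the analyzer, as in [12], then $O((M+N)\log\log d)$ numbers are sent. Each node performs $O(d\log\log d)$ arithmetic operations.

*Special design for diameter at most three.* Such a tree has an edge that touches every other edge. The later endpoint of this edge can estimate the number of copies around it, so no sampling is needed.

**Theorem 4.3.** *If $\mathcal T$ has diameter at most three and $d\ge\log^3N$ is public, there is an $N$-round sequential $\varepsilon$-edge-LDP protocol with error $O(\sqrt N d^{k-1})$.*

## 5 Lower Bounds for Sequential LDP

In this section $\mathcal T$ has diameter at least four. All statements also hold when $Q$ counts walks with $k\ge4$ edges.

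### 5.1 The Hard Input

Fix $s$ *scales* $\eta_1,\dots,\eta_s\in(0,1/2]$. The main bound needs only $s=1$ and $\eta_1=1/2$. Each node independently draws a type $x_v$ from the following distribution $\nu$.

| Type $x$ | $\nu(x)$ | $\sigma(x)$ | $\theta(x)$ |
|---|---|---|---|
| $\mathsf{hi}$ | $1/4$ | $1$ | $0$ |
| $\mathsf{lo}$ | $1/4$ | $-1$ | $0$ |
| $(j,\tau)$, with $1\le j\le s$ and $\tau\in\{-1,0,1\}$ | $1/(6s)$ | $0$ | $\eta_j\tau$ |

Let $D=d/3$ and $p=D/N$. Given the types, each edge $uv$ appears independently with probability $p\,\kappa(x_u,x_v)$, where
$$\kappa(x,y)=1+\theta(x)\sigma(y)+\sigma(x)\theta(y)+\mathbf 1\{x=y=\mathsf{hi}\}\in[1/2,2].$$

A node of type $(j,\tau)$ prefers high-degree neighbors if $\tau=1$ and low-degree neighbors if $\tau=-1$. Its expected degree does not depend on $\tau$, and each of its edge probabilities is linear in $\tau$. Its contribution to $Q$, however, is strictly convex in $\tau$.

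**Lemma 5.1.** *Suppose $\zeta:=\sqrt{s\log N/d}\le c$. There is a function $\psi$ from types to $[0,C]$ with*
$$\psi(j,1)+\psi(j,-1)-2\psi(j,0)\ge c\eta_j^2\quad\text{for all }j,$$
*such that, with probability at least $1-N^{-2}$, the graph has maximum degree at most $d$ and*
$$\big|Q(G)-Q(G-v)-D^k\psi(x_v)\big|\le C\zeta D^k\quad\text{for all }v.$$

### 5.2 Early Speakers Keep a Secret

A node that speaks before most of its neighbors cannot reliably tell whether it has a preference. The next lemma turns this into a bound on accuracy. Order the speakers by round, breaking ties by index. We may assume that every node speaks, by letting silent nodes send a constant in the last round. Let $\mathcal E(m,n)$ be the event that at most $m$ nodes speak in the rounds before that of the $n$-th speaker.

**Lemma 5.2.** *Fix a scale $\eta=\eta_j$ and integers $1\le m\le n\le N$. Put $\gamma=(1+md^2/N)\,d^2/N$. Suppose that $\zeta\le c$, $\eta mp\le1$, $n\gamma^2\le4$ and $1\le L\le\sqrt n$. On the random input above, every sequential $\varepsilon$-edge-LDP protocol satisfies*
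$$\Pr\big[\mathcal E(m,n),\ |\hat Q-Q(G)|\le LD^k\big]\le\frac{Cs}{\eta^2}\Big(\frac L{\sqrt n}+\frac1L+\zeta+\frac s{n^{1/4}}\Big).$$

The event $\mathcal E(n,n)$ always occurs. This gives our main result.

**Theorem 5.3.** *Let $\mathcal T$ have diameter at least four. There is a constant $C_0$ such that, for $C_0\log N\le d\le\sqrt N/C_0$, every sequential $\varepsilon$-edge-LDP protocol has error*
$$\Omega\Big(\sqrt N\,d^{k-1}\cdot\min\big\{\sqrt d,\ (N/d^2)^{1/6}\big\}\Big).$$
*For $C_0\log N\le d\le N^{1/5}$, this is $\Omega(\sqrt N d^{k-1/2})$.*

Theorems 4.2, 4.3 and 5.3, together with the lower bound of [5], establish Table 1.

### 5.3 The Number of Rounds

With few rounds, some round must be much larger than all earlier rounds together. Its speakers are then blind to weak preferences.

**Theorem 5.4.** *Let $\mathcal T$ have diameter at least four, and let $\log^7N\le d\le N^{1/7}$. Every sequential $\varepsilon$-edge-LDP protocol with at most $R$ rounds has error*
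$$\Omega\big(R^{-2}\sqrt N\,d^{\,k-1/2+5^{-R}/2}\big).$$

If $d=N^a$ with a constant $0<a\le1/7$, error $\tilde O(\sqrt N d^{k-1/2})$ thus requires $R\ge(1-o(1))\log_5\log d$. In this range, the round count of Theorem 4.2 is optimal up to a constant factor.

## 6 Future Work

For diameter at least four, our bounds differ by a factor of $\log N$ when $d\le N^{1/5}$, and the exponents do not match for denser graphs. The exact exponent for a given number of rounds is also open. Finally, we do not know whether two messages per node suffice for error $\tilde O(\sqrt N d^{k-1})$ on every tree.

## References

[1] N. Alon, R. Yuster, U. Zwick. Color-coding. *JACM*, 1995.

[2] B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 2007.

[3] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

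[4] C. Butucea, A. Rohde, L. Steinberger. Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *Annals of Statistics*, 2023.

[5] X. Chen, P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

[6] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.

[7] T. Eden, Q. C. Liu, S. Raskhodnikova, A. Smith. Triangle counting with local edge differential privacy. *ICALP*, 2023.

[8] Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

[9] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[10] Q. Hillebrand, V. Suppakitpaisarn, T. Shibuya. Unbiased locally private estimator for polynomials of Laplacian variables. *KDD*, 2023.

[11] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

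[12] Y. Hu, K. Wang, W. Dong. Acyclic graph pattern counting under local differential privacy. *Proc. ACM Manag. Data* 4(3), 2026. arXiv:2603.19671.

[13] J. Imola, T. Murakami, K. Chaudhuri. Locally differentially private analysis of graph statistics. *USENIX Security*, 2021.

[14] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.

[15] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.

[16] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

Two lists that differ in one bit extend to two graphs that differ in one edge. The transcript up to the announcement of the randomizer is $\varepsilon$-DP. So is that prefix together with the randomizer's output. Dividing their likelihood ratios gives the first claim.

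Let $P_0,P_1$ be the two output laws. By the first claim,
$$P'_z=\frac{e^{2\varepsilon}P_z-P_{1-z}}{e^{2\varepsilon}-1}$$
is a probability distribution for $z\in\{0,1\}$. Sampling from $P'_z$ gives the law $(e^{2\varepsilon}P'_a+P'_{1-a})/(1+e^{2\varepsilon})=P_a$. ∎

### A.2 Proof of Lemma 4.1

*Schedules.* The terms of $\Delta_{u,y}$ are schedules rooted at $u$. In a term of $\Delta_{u,y,w}$, all marks are distinct and increase toward the $u$–$w$ path. If the path has interior vertices, their marks exceed those of both ends, and the last interior vertex is the root. Otherwise the end with the larger mark is the root.

If $y$ lies in a block $j\le J$, then $|q_i|=t_j$ and $t(\lambda_i)\ge t_{j-2}$, so (1) gives the bound on $q_i^2$. All other terms use only heavy marks and have $|q_i|\le1$. Note also that $\sum_iq_i=1$ and $\sum_i|q_i|\le C$.

*Marginals.* Let $\mu_S$ be the marginal of $\mu$ on a vertex set $S$. A correction has zero marginal unless $S$ contains every vertex on which it has a difference of point masses.

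Hence $\mu_{\{u\}}$ equals $\pi$, except that the mass of the first two blocks is moved to $\lambda^*(u)$. Therefore
$$\sum_y\frac{(\mu_{\{u\}}(y)-\pi(y))^2}{\pi(y)}\le Ct_1=\frac{C\log^2N}d .\tag{3}$$

For $y$ in blocks $3,\dots,J$, the marginal of $\Delta_{u,y}+\Delta_{u,y,w}$ on $\{u,w\}$ is $\pi(y)(\delta_y-\delta_{\lambda^*(u)})\otimes\delta_{\lambda^*(w)}$. The same holds with $u$ and $w$ exchanged, and the remaining contributions use only heavy marks. So $|\mu_{\{u,w\}}|$ is zero on two light marks, at most $\pi(y)$ on a light mark $y$ and a heavy mark, and at most $C$ on two heavy marks. Thus
$$|\mu_{\{u,w\}}(y,z)|\le C\pi(y)\pi(z).\tag{4}$$

*Variance.* Put $F(\lambda)=\mu(\lambda)/\pi(\lambda)$ for every assignment $\lambda$ of marks. Then $\widehat{\mathcal M}=\sum_\phi F(r\circ\phi)$, summed over embeddings. Write the Hoeffding decomposition $F=\sum_SF_S$ under independent marks. Here $F_\emptyset=1$, and $F_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Unbiasedness follows.

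By orthogonality, $\|F_S\|_2$ is at most the norm of the conditional expectation of $F$ given the coordinates in $S$. That conditional expectation is the density of $\mu_S$. For $|S|\ge3$, using $t(\lambda_i)\ge1/d$, we obtain
$$\|F_S\|_2\le\sum_i|q_i|\,t(\lambda_i)^{-|S|/2}\le CKd^{(|S|-2)/2}.$$
With (3) and (4), this gives $\|F_S\|_2^2\le Cd^{|S|-2}\log^2N$ for every nonempty $S$.

The variables $F_S(r\circ\phi)$ and $F_S(r\circ\phi')$ are uncorrelated unless $\phi(S)=\phi'(S)$. At most $Nd^k\cdot|S|!\,d^{k+1-|S|}$ pairs satisfy this equality. Each $S$ therefore contributes standard deviation $O(\sqrt N d^{k-1/2}\log N)$, and the number of sets $S$ is constant. ∎

### A.3 Proof of Theorem 4.2

*Privacy.* Fix the marks and all earlier messages. An edge is used only by its endpoint with the strictly larger mark. In each schedule it affects at most one sum in (2), by at most $B_w$. The privacy loss is thus at most $\varepsilon/K$ per schedule and $\varepsilon$ in total.

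*Clipping.* Since $d\pi(y)\ge\log^2N$, Chernoff bounds show that the following holds with probability $1-o(1)$. Every mark $y$ is carried by at most $2N\pi(y)$ nodes, and by at most $2d\pi(y)$ neighbors of each node. Fix such marks.

With probability $1-O(NK)e^{-\varepsilon\log^2N/K}=1-o(1)$, all noises satisfy $|Z_{v,w}|\le n_wB_w$. Induction then gives $|X_v|\le\prod_{w\in\mathcal C(u)}3n_wB_w=B_u$, so nothing is clipped. It suffices to analyze the process without clipping, with no conditioning on the noise.

*Noise.* In that process the factors in (2) involve disjoint sets of noises, because a schedule is injective. Hence $\tilde Y_\lambda$ is multilinear in the noises, with constant term $Y_\lambda$. Since $\|Z_{v,w}\|_2\le n_wB_w$, induction also bounds the $L^2$ norm of the factor for $w$ by $3n_wB_w$.

Consider $Z=Z_{v,w}$, where $r_v=\lambda(u)$. The derivative $\partial\tilde Y_\lambda/\partial Z$ is a sum over suitably marked paths from $v$ to a node with the root's mark. The number of paths is at most the product of $2n_{u'}$ over the proper ancestors $u'$ of $u$. Each summand is a product of independent factors, one for every subtree hanging off the path other than that of $w$. Therefore
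$$\|Z\|_2\,\Big\|\frac{\partial\tilde Y_\lambda}{\partial Z}\Big\|_2\le CK\prod_{u'\ne u,w}n_{u'}=\frac{CKd^{k-1}\pi(\lambda)}{\pi(\lambda(u))\,\pi(\lambda(w))}.$$

Distinct multilinear monomials are orthogonal, so the variance is at most the sum of the squares of these quantities. At most $2N\pi(\lambda(u))$ nodes have mark $\lambda(u)$, which gives
$$\mathrm{Var}\big(\tilde Y_\lambda/\pi(\lambda)\big)\le CK^2Nd^{2k-2}/t(\lambda)^3 .$$
By Lemma 4.1 and independence across schedules, the total noise has mean zero and variance $O(K^3Nd^{2k-1})$. Since $K^3=O(\log^2N)$, applying Chebyshev's inequality to the noise and to the sampling error proves the theorem. ∎

### A.4 Proof of Theorem 4.3

The tree consists of a central edge with $i$ leaves at one end and $j$ at the other, where $i+j=k-1$. Let adjacent nodes $v,v'$ have $n_{vv'}$ common neighbors, and write $(x)_\ell$ for the falling factorial. Inclusion–exclusion over coinciding leaves shows that the number of embeddings sending the central edge to $(v,v')$ is
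$$\sum_\ell(-1)^\ell\,\ell!\binom i\ell\binom j\ell(n_{vv'})_\ell\,(d(v)-1-\ell)_{i-\ell}\,(d(v')-1-\ell)_{j-\ell}.$$
Adding both orientations gives
$$Q(G)=\sum_v\ \sum_{v'\in\mathcal N(v),\,v'<v}\ \sum_\ell(n_{vv'})_\ell\,P_\ell(d(v),d(v'))$$
for fixed polynomials $P_\ell$ of total degree at most $k-1-2\ell$.

Put $b=6/\varepsilon$ and $\hat P_\ell(x,y)=P_\ell-b^2\partial_y^2P_\ell$. For a polynomial $f$ and $Z\sim\mathrm{Lap}(b)$, we have $\mathbb Ef(y+Z)=\sum_{h\ge0}b^{2h}f^{(2h)}(y)$. Hence $\mathbb E\hat P_\ell(x,y+Z)=P_\ell(x,y)$. This kind of debiasing appears in [10].

Nodes speak in index order. The message of $v$ contains $\tilde d_v=d(v)+\mathrm{Lap}(b)$ and unbiased randomized responses $\hat a_{vw}$ for all $w$, each with parameter $\varepsilon/6$. It also contains a noisy version of
$$S_v=\sum_{v'\in\mathcal N',\,v'<v}\ \sum_\ell\hat P_\ell\big(|\mathcal N'|,[\tilde d_{v'}]_{2d}\big)\sum_{\substack{w_1,\dots,w_\ell\in\mathcal N'\setminus\{v'\}\\ \text{distinct}}}\ \prod_{h=1}^\ell\hat a_{v'w_h},$$
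where $\mathcal N'$ consists of the first $\min(d,d(v))$ neighbors of $v$. The analyzer adds the noisy values $S_v$.

*Privacy.* One bit changes $\mathcal N'$ by at most one insertion and one deletion. Each of these adds or removes at most one outer term, of size $O(d^{k-1})$, and changes each other outer term by $O(d^{k-2})$. Laplace noise of scale $Cd^{k-1}$ therefore makes $S_v$ private with parameter $\varepsilon/6$. Each message costs $\varepsilon/2$, and each edge affects two messages.

*Utility.* On graphs of maximum degree at most $d$, no $\tilde d_v$ is clipped with probability $1-o(1)$. Without clipping, $\sum_vS_v$ is unbiased. Group its terms by $v'$. The groups are independent, and each has $O(d)$ terms. A term with $\ell=0$ has standard deviation $O(d^{k-2})$, and one with $\ell\ge1$ has $L^2$ norm $O(d^{k-1-\ell})$. Including the final noises, the variance is $O(Nd^{2k-2})$. ∎

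### A.5 Proof of Lemma 5.1

Write $\nu(f)=\sum_y\nu(y)f(y)$ and $(\mathsf Kf)(x)=\sum_y\nu(y)\kappa(x,y)f(y)$. For a rooted subtree $F$ of $\mathcal T$ with child subtrees $F_i$, define $f_F=\prod_i\mathsf Kf_{F_i}$. All $f_F$ and $\mathsf Kf_F$ lie between two positive constants. Let $\psi$ be the sum of $f_F$ over the $k+1$ rootings $F$ of $\mathcal T$.

*Concentration.* Given $x_v$, the number of neighbors of $v$ with type $y$ is binomial with mean $(N-1)p\,\nu(y)\kappa(x_v,y)\ge cd/s$. With probability at least $1-N^{-2}$, all these numbers equal $(1\pm C\zeta)D\nu(y)\kappa(x_v,y)$. In particular, all degrees are at most $d$.

On this event, fix a root of $\mathcal T$ and types for the other vertices. Map the root to $v$ and embed the remaining vertices outward. Injectivity excludes at most $k$ choices per step, a relative loss of $O(s/d)=O(\zeta)$. Summing over types and roots gives $D^k(\psi(x_v)\pm C\zeta)$ embeddings through $v$. The same estimate holds for walks, since only $O(d^{k-1})$ walks visit $v$ more than once.

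*Convexity.* The definition of $\kappa$ gives
$$\mathsf Kf(j,\tau)=\nu(f)+\eta_j\tau\,\nu(\sigma f),\qquad \mathsf Kf(\mathsf{hi})-\mathsf Kf(\mathsf{lo})=2\nu(\theta f)+\tfrac14f(\mathsf{hi}).$$
We show by induction that $\nu(\theta f_F)\ge0$ and $\nu(\sigma f_F)\ge0$, with $\nu(\sigma f_F)\ge c$ if $F$ has an edge. Both quantities vanish for a single vertex.

For larger $F$, the first identity shows that $f_F(j,\tau)$ is a polynomial in $\eta_j\tau$ with nonnegative coefficients. Symmetry of $\tau$ then gives $\nu(\theta f_F)\ge0$. By the second identity, each factor of $f_F$ is larger at $\mathsf{hi}$ than at $\mathsf{lo}$ by at least $c$. Hence $\nu(\sigma f_F)=(f_F(\mathsf{hi})-f_F(\mathsf{lo}))/4\ge c$.

Thus $\psi(j,\tau)$ is a polynomial in $\eta_j\tau$ with nonnegative coefficients. Rooting $\mathcal T$ at the middle of a four-edge path gives two child subtrees that each have an edge. The quadratic coefficient is therefore at least $c$, which proves the claim. ∎

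### A.6 Proof of Lemma 5.2

Let $v_1,\dots,v_N$ be the speakers in order. Let $A_v$ be the nodes that speak in rounds before that of $v$, and let $U_v$ be the nodes outside $A_v\cup\{v\}$. Call $v$ *early* if it is among the first $n$ speakers and $|A_v|\le m$. On $\mathcal E=\mathcal E(m,n)$, exactly $n$ nodes are early.

Let $\mathcal K_v$ consist of:

- the types of all nodes other than $v$, and the graph $G-v$;
- the transcript, stopped just after the announcement of the first round that contains $v$ or would bring the number of speakers above $m$.

This information determines whether $v$ is early. If it is, the stopped transcript ends with the announcement of its round. Let $\mathcal P_v$ consist of $\mathcal K_v$ and, for early $v$, the bits $(a_{uv})_{u\in A_v}$.

**Step 1: Little is known about a node before it speaks.** We bound the mutual information:
$$\mathrm I(x_v;\mathcal K_v)\le Cmp^2.\tag{5}$$
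The other types and $G-v$ are independent of $x_v$. Condition on them, and reveal the at most $m$ messages in order.

When $u$ is about to speak, no earlier message has used $a_{uv}$. Given the past and $x_v$, this bit is therefore Bernoulli with some mean $q\le2p$. The message has law $(1-q)P_0+qP_1$, where $P_0,P_1$ do not depend on $x_v$. By Lemma 3.1, its KL divergence from $P_0$ is at most $q^2\chi^2(P_1\|P_0)\le Cp^2$. The chain rule gives (5).

**Step 2: Many early speakers have a uniformly random preference.** For early $v$ and a type $x$, let
$$\ell_v(x)=\prod_{u\in A_v}\big(p\kappa(x,x_u)\big)^{a_{uv}}\big(1-p\kappa(x,x_u)\big)^{1-a_{uv}} .$$
Let $\Theta=\{(j,-1),(j,0),(j,1)\}$, and draw independent uniform variables $\omega_v\in[0,1]$. Set $I_v=1$ if $v$ is early, $x_v=(j,\tau_v)\in\Theta$, and
$$\omega_v\le\min_{x\in\Theta}\ell_v(x)\big/\ell_v(x_v).$$
Otherwise set $I_v=0$. Put $g_v=3\tau_v^2-2$ if $I_v=1$, and $g_v=0$ otherwise.

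The likelihood of the stopped transcript depends only on the lists of $A_v$. So, given $\mathcal P_v$, the law of $x_v$ is proportional to $\nu(x)\ell_v(x)$. The test defining $I_v$ cancels the factor $\ell_v$. We conclude:

> (∗) Given $\mathcal P_v$ and $I_v=1$, the value $\tau_v$ is uniform on $\{-1,0,1\}$. Given $\tau_v$ as well, the bits $(a_{uv})_{u\in U_v}$ are independent, with means $p(1+\eta\tau_v\sigma(x_u))$.

Let the filtration $\mathcal G_i$ record the transcript through the announcement of the round of $v_i$, together with $(I_{v_l},g_{v_l})_{l<i}$. On the event that $v_i=v$ is early, this record is a function of $\mathcal K_v$ and $(\omega_u)_{u\ne v}$, because $v\notin A_{v_l}$ for $l<i$. By (∗), $\mathbb E[g_{v_i}\mid\mathcal G_i]=0$. Hence
$$\mathbb E\Big|\sum_vg_v\Big|\le2\sqrt n.\tag{6}$$

We next bound $\sum_vI_v$ from below. For early $v$, condition on $\mathcal K_v$ and $x_v$. The transcript likelihood factors over $u\in A_v$, so Lemma 3.1 shows that each $a_{uv}$ has conditional mean at most $Cp$. For $x,x'\in\Theta$,
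$$\log\frac{\ell_v(x)}{\ell_v(x')}\le C\eta\Big(mp+\sum_{u\in A_v}a_{uv}\Big).$$
The right side has conditional mean at most $C$, since $\eta mp\le1$. Jensen's inequality gives
$$\Pr[I_v=1\mid\mathcal K_v]\ge c\Pr[x_v\in\Theta\mid\mathcal K_v].$$

Call $v$ *exposed* if $\Pr[x_v\in\Theta\mid\mathcal K_v]<1/(4s)$. Since $\nu(\Theta)=1/(2s)$, Pinsker's inequality and (5) bound the expected number of exposed nodes by $Cs^2Nmp^2\le Cs^2n\gamma\le Cs^2\sqrt n$. For $i\le n$,
$$\mathbb E[I_{v_i}\mid\mathcal G_i]\ge\frac cs\Big(\mathbf 1\{v_i\text{ early}\}-\Pr[v_i\text{ exposed}\mid\mathcal G_i]\Big).$$
The martingale $\sum_{i\le n}(I_{v_i}-\mathbb E[I_{v_i}\mid\mathcal G_i])$ has variance at most $n$. Therefore
$$\mathbb E\Big(\frac{cn}s\mathbf 1_{\mathcal E}-\sum_vI_v\Big)^+\le Cs\sqrt n.\tag{7}$$

**Step 3: Later messages reveal little about $\tau_v^2$.** Let $\mathcal F_v$ consist of $\mathcal P_v$, $I_v$ and the *entire* transcript. Put $h_v=\mathbb E[g_v\mid\mathcal F_v]$. If $I_v=1$, let $\rho_v$ be the $\ell_1$ distance between the law of $\tau_v$ given $\mathcal F_v$ and the uniform law. Otherwise let $\rho_v=0$. We prove
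$$\sum_v\mathbb E|h_v|\le Cn\gamma,\qquad\sum_v\mathbb E\rho_v\le Cn\sqrt\gamma.\tag{8}$$

*Reduction to randomized response.* Condition on $\mathcal P_v$ and $I_v=1$. Write $U=U_v$, $a_u=a_{uv}$ and $\sigma_u=\sigma(x_u)$. Let $y$ be the message of $v$, and let $z=(z_u)_{u\in U}$ be independent randomized responses to the bits $a_u$, as in Lemma 3.1.

Each $u\in U$ speaks once, and its list is known except for $a_u$. So the rest of the transcript can be sampled from $(y,z)$ alone. Both $|h_v|$ and $\rho_v$ are convex functions of the posterior. It therefore suffices to bound their means for an observer who sees $(y,z)$.

Let $\mathbb E_0$ denote expectation over $(a,y,z)$ when $\tau_v=0$. Under it, the $a_u$ are independent with mean $p$, whatever the types in $U$ are. Put $\xi_u=(a_u-p)/(1-p)$. By (∗), the likelihood ratio of $(y,z)$ under $\tau$ against $0$ is
$$\Lambda_\tau=\mathbb E_0\Big[\prod_{u\in U}(1+\eta\tau\sigma_u\xi_u)\,\Big|\,y,z\Big]=\sum_{S\subseteq U}(\eta\tau)^{|S|}b_S\prod_{u\in S}\sigma_u,$$
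where $b_S=\mathbb E_0[\prod_{u\in S}\xi_u\mid y,z]$.

Given $y$, $z$ and all other bits, the odds of $a_u=1$ are at most $e^{4\varepsilon}p/(1-p)$. So $|\xi_u|$ has conditional mean at most $C_1p$, for a constant $C_1$. Removing one factor at a time gives
$$|b_S|\le(C_1p)^{|S|}.\tag{9}$$

Define
$$\Lambda^{\rm ev}=\tfrac12(\Lambda_1+\Lambda_{-1})-1,\qquad\Lambda^{\rm od}=\tfrac12(\Lambda_1-\Lambda_{-1}),$$
$$W=\min\{1,\ |\Lambda^{\rm ev}|+(\Lambda^{\rm od})^2\},\qquad\bar W_v=\mathbb E_0W.$$
The quantity $\bar W_v$ is determined by $\mathcal P_v$ and is defined for every early $v$.

The observation has density $\bar\Lambda=\frac13\sum_\tau\Lambda_\tau$, and the posterior of $\tau$ is $\Lambda_\tau/(3\bar\Lambda)$. Any mean-zero variable $X\ge-1$ satisfies $\mathbb E|X|\le2\,\mathbb E\min(1,|X|)$. Apply this to $\Lambda^{\rm ev}$ and to $\Lambda_{\pm1}-1$, noting that $\min(1,|\Lambda_{\pm1}-1|)\le2\sqrt W$. We obtain
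$$\begin{aligned}
\mathbb E\big[\,|h_v|\mid\mathcal P_v,I_v=1\big]&\le\tfrac23\,\mathbb E_0|\Lambda^{\rm ev}|\le C\bar W_v,\\
\mathbb E\big[\,\rho_v\mid\mathcal P_v,I_v=1\big]&\le\tfrac13\sum_\tau\mathbb E_0|\Lambda_\tau-\bar\Lambda|\le C\bar W_v^{1/2}.
\end{aligned}\tag{10}$$

*Independent types.* Hold the coefficients $b_S$ fixed, and suppose first that $x_U$ has law $\nu^U$. Put $\beta=N(C_1p)^2$. For $q\ge2$ with $2q\beta\le1$, Lemma 3.2 and (9) give
$$\|\Lambda^{\rm ev}\|_q^2\le\sum_{i\ge2}\frac{(q\beta)^i}{i!}\le(q\beta)^2,\qquad\|\Lambda^{\rm od}\|_{2q}^2\le\sum_{i\ge1}\frac{(2q\beta)^i}{i!}\le4q\beta.$$
Thus $\|W\|_q\le5q\beta$. This also holds when $2q\beta>1$, because $W\le1$. Hence $\|W\|_q\le10q\beta$ for all integers $q\ge1$. Expanding the exponential, and then applying Jensen's inequality over $(y,z)$, yields
$$\mathbb E_{x_U\sim\nu^U}\exp\big(\bar W_v/(20e\beta)\big)\le2.\tag{11}$$

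*The true law of the types.* Let $\mathcal H_i$ consist of the transcript through the announcement of the round of $v_i$, and the bits between $v_i$ and $A_{v_i}$. It determines $v_i$, whether $v_i$ is early, the set $U$, and the law of $(a,y,z)$ under $\mathbb E_0$. So $\bar W_{v_i}$ is a function of $\mathcal H_i$ and $x_U$. For early $v_i$, Lemma 3.3 and (11) give
$$\mathbb E[\bar W_{v_i}\mid\mathcal H_i]\le C\beta\Big(1+\sum_{u\in U}\mathbb E\Big[\mathrm{KL}\big(\mathrm{Law}(x_u\mid\mathcal H_i,x_{U\setminus u})\,\|\,\nu\big)\,\Big|\,\mathcal H_i\Big]\Big).$$

Fix a node $u$, and consider the event that $v_i$ is early and $u\in U$. On this event, the rounds before that of $v_i$ avoid $u$ and contain at most $m$ nodes. Therefore $\mathcal K_u$ determines the event and, on it, the pair $(\mathcal H_i,x_{U\setminus u})$. By convexity and nonnegativity of KL divergence, the term for $u$ contributes at most $\mathrm I(x_u;\mathcal K_u)$ in expectation. With (5),
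$$\mathbb E\big[\mathbf 1\{v_i\text{ early}\}\,\bar W_{v_i}\big]\le C\beta(1+Nmp^2)\le C\gamma.$$
Summing over $i\le n$, and using (10) and Cauchy–Schwarz, proves (8).

**Step 4: The error cannot concentrate.** Put $\Gamma_v=g_v-h_v$. Then $\mathbb E[\Gamma_v\mid\mathcal F_v]=0$ and $\sum_v|\Gamma_v|\le4n$. Define
$$Y=\frac{Q(G)-\hat Q}{D^k},\qquad Y_v=\frac{Q(G-v)-\hat Q}{D^k},\qquad\varphi(t)=\arctan(t/L).$$
The variable $Y_v$ is determined by $\mathcal F_v$. We have $|\varphi|\le2$, $0<\varphi'\le1/L$ and $|\varphi''|\le1/L^2$. Also $\varphi'\ge1/(2L)$ on $[-L,L]$. By (6), (8) and $n\gamma^2\le4$,
$$\mathbb E\Big[\varphi(Y)\sum_v\Gamma_v\Big]\le C\sqrt n.\tag{12}$$

On the event of Lemma 5.1, every $v$ satisfies
$$\varphi(Y)=\varphi(Y_v)+\varphi'(Y_v)\psi(x_v)\pm C\Big(\frac\zeta L+\frac1{L^2}\Big),\qquad\varphi'(Y_v)\ge\varphi'(Y)-\frac C{L^2}.$$
Outside that event both discrepancies are $O(1)$. Their total contribution below is $O(nN^{-2})=O(n/L^2)$.

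The term $\Gamma_v\varphi(Y_v)$ has mean zero. When $I_v=1$, the quantity $\mathbb E[\Gamma_v\psi(x_v)\mid\mathcal F_v]$ is the posterior covariance of $3\tau^2-2$ and $\psi(j,\tau)$. Under the uniform law, this covariance is $\frac13(\psi(j,1)+\psi(j,-1)-2\psi(j,0))$. Lemma 5.1 therefore gives
$$\mathbb E[\Gamma_v\psi(x_v)\mid\mathcal F_v]\ge c\eta^2I_v-C\rho_v.$$
Using (8), and then (7),
$$\begin{aligned}
\mathbb E\Big[\varphi(Y)\sum_v\Gamma_v\Big]
&\ge c\eta^2\,\mathbb E\Big[\varphi'(Y)\sum_vI_v\Big]-\frac{Cn}L\Big(\sqrt\gamma+\zeta+\frac1L\Big)\\
&\ge\frac{c\eta^2n}{sL}\Pr[\mathcal E,\ |Y|\le L]-\frac{Cn}L\Big(\sqrt\gamma+\zeta+\frac1L+\frac s{\sqrt n}\Big).
\end{aligned}$$
Comparing with (12), and using $\sqrt\gamma\le\sqrt2\,n^{-1/4}$, proves the lemma. ∎

### A.7 Proof of Theorem 5.3

Put $H=N/d^2\ge C_0^2$. Take $s=1$, $\eta=1/2$ and $m=n=\lfloor\min\{N/d,H^{4/3}\}\rfloor$. Then $\eta mp\le1$. Also $\gamma=H^{-1}+nH^{-2}\le2H^{-2/3}$, so $n\gamma^2\le4$.

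Let $L=\alpha\sqrt n$. Choose the constant $\alpha$ small and then $C_0$ large, so that $n$ is large, $\zeta$ is small and $L\ge1$. Since $\mathcal E(n,n)$ always occurs, Lemma 5.2 gives $\Pr[|\hat Q-Q|\le LD^k]\le1/2$.

A protocol with error $LD^k$ would make this probability at least $2/3-N^{-2}$, by Lemma 5.1. The error is therefore $\Omega(\sqrt n\,d^k)$, which is the stated bound. ∎

### A.8 Proof of Theorem 5.4

If $R>\log\log d$, then $d^{5^{-R}}=O(1)$ and Theorem 5.3 applies. Otherwise take $s=R$ and set
$$w_j=d^{\,5^{j-R}},\quad m_j=\lfloor w_jN/d\rfloor\quad(0\le j\le R),\qquad\eta_j=\frac1{2w_{j-1}}\quad(1\le j\le R).$$

Let $N_j$ count the speakers in the first $j$ rounds, so $N_0=0$ and $N_R=N=m_R$. For the least $j\ge1$ with $N_j\ge m_j$, we have $N_{j-1}\le m_{j-1}$. Hence at least one of the events $\mathcal E(m_{j-1},m_j)$ always occurs.

Apply Lemma 5.2 to each of these events, with scale $\eta_j$ and $L=\alpha R^{-2}\sqrt{w_0N/d}$ for a small constant $\alpha$. We have $\eta_jm_{j-1}p\le1$ and $1\le L\le\sqrt{m_j}$. Since $w_{j-1}\le d^{1/5}$, we also have $\gamma\le2d^{16/5}/N$, and so $m_j\gamma^2\le4$. Furthermore,
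$$\eta_j^2\sqrt{m_j}\ge\tfrac16\sqrt{w_0N/d},\qquad\eta_j^{-2}\le4d^{2/5},\qquad\zeta\le\sqrt R\,d^{-3/7},\qquad m_j\ge d^6/2.$$
Summing the $R$ bounds gives
$$\Pr\big[|\hat Q-Q|\le LD^k\big]\le C\alpha+O(R^4d^{-1/35})\le\tfrac12 .$$
As in the previous proof, the error exceeds $LD^k=\Omega\big(R^{-2}\sqrt N\,d^{\,k-1/2+5^{-R}/2}\big)$. ∎
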